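\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\T}{\top}

\title{A short proof of the constant payoff property\\ in finite zero-sum stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a zero-sum stochastic game with finitely many states and actions, discounted at rate $\la$, in which both players use optimal strategies. Catoni, Oliu-Barton and Ziliotto proved that, as $\la$ goes to $0$, the expected payoff collected during the first fraction $t$ of the game tends to $t$ times the limit value, uniformly in $t$ and in the optimal strategies. We give a short proof of their theorem. It assumes only Shapley's equation and the Puiseux expansion of the discounted value $v_\la$, and consists of a remark on matrices of constant rank and a telescoping sum. It also bounds the error: for all small $\la$ and after any number of stages, the expected cumulated payoff is within $2\la\|\mathrm dv_\la/\mathrm d\la\|_\infty$ of the corresponding fraction of $v_\la$.
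\end{abstract}

\section{Introduction}

In Shapley's model of a stochastic game \cite{shapley}, two opponents repeatedly observe a state and choose actions simultaneously. The state and the actions at stage $m$ determine a payment $g_m$ from Player 2 to Player 1, as well as the law of the next state. At discount rate $\la$, the players compete over the expectation of $\sum_{m\ge1}\la(1-\la)^{m-1}g_m$. All the games in this paper have finitely many states and actions.

Shapley showed that the discounted game starting from a state $k$ has a value $v_\la(k)$. Bewley and Kohlberg \cite{BK} expanded $v_\la(k)$ in fractional powers of $\la$ near $0$, and obtained in this way the existence of a limit $v^*(k)$. Mertens and Neyman \cite{MN} later identified this limit as a uniform value.

The \emph{constant payoff property} describes how the value is earned over time: under optimal play with $\la$ small, an initial block of stages of total weight $t$ yields about $tv^*(k)$ in expectation. Sorin, Venel and Vigeral \cite{SVV} proved a property of this kind for one-player problems whose values converge uniformly, and conjectured an extension to two players. Absorbing games were treated by Sorin and Vigeral \cite{SV}. For finite discounted games the conjecture was settled by Catoni, Oliu-Barton and Ziliotto \cite{COZ}, in a strong form that covers \emph{every} pair of optimal strategies. Ragel and Ziliotto \cite{RZ} have since used that theorem to obtain asymptotically optimal Markov strategies with constant payoff in games with a long finite horizon.

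The proof in \cite{COZ} has two parts. The first treats stationary optimal strategies that are Puiseux series in $\la$. It uses a spanning-forest formula for Markov chains, limits of occupation measures and a lemma on stochastic matrices. The second reaches arbitrary optimal strategies through Laplace transforms, an auxiliary Markov decision process and a semi-algebraic selection. (The first arXiv version of that paper, by Oliu-Barton and Ziliotto, used the Freidlin--Wentzell cycle decomposition in the first part.)

We give a proof that needs none of these constructions and treats all optimal strategies at once. Shapley's equation says that a certain matrix $A^k_\la$ has value $0$. A pair $(x,y)$ of optimal mixed actions therefore lies in the left and right kernels of the submatrix carried by its supports. For small $\la$ the rank of this submatrix does not change with $\la$, and this forces
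\[
x^\T \Bigl(\frac{\mathrm d}{\mathrm d\la}A^k_\la\Bigr)y=0 .
\]
Thus Shapley's equation can be differentiated in $\la$ at every stage of any optimal play. Eliminating the stage payoff between the equation and its derivative leaves a telescoping identity, which gives the theorem together with an error bound.

Several ingredients come from earlier work. Differentiating in $\la$ and using $\la\,\mathrm dv_\la/\mathrm d\la\to0$ is an idea of \cite[Section 3, Step 1]{COZ}, where it is applied to the total payoff of a Puiseux strategy profile. The link between constant payoff and the expected value of the current state is also in \cite{COZ}. Derivatives of the value of a matrix game go back to Mills \cite{mills}; see \cite{AOS} for stochastic games. The study of optimal mixed actions through submatrices is due to Shapley and Snow \cite{SS}, and was applied to stochastic games in \cite{SCFV,AO}. Our two lemmas are standard, and we prove both. The contribution of this paper is to use constant rank to differentiate at \emph{all} optimal mixed actions, one stage at a time, which makes the remaining machinery unnecessary.

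Section \ref{sec:model} sets up the model and states the results. Sections \ref{sec:local} and \ref{sec:strong} contain the proof. Section \ref{sec:examples}, which the proof does not use, contains two examples and a remark.

\section{Model and main results}\label{sec:model}

\subsection{Stochastic games}

We follow the notation of \cite{COZ}. The data are nonempty finite sets $K$ (states), $I$ and $J$ (actions), a payoff $g:K\times I\times J\to\R$ and a transition $q:K\times I\times J\to\De(K)$. Here $\De(X)$ is the set of probabilities on $X$, written as column vectors, and $\|\cdot\|$ is the maximum norm.

\paragraph{Plays and strategies.} At stage $m\ge1$ both players know the history $h_m=(k_1,i_1,j_1,\dots,k_m)$. Strategies $\si^1$ and $\si^2$ assign to it mixed actions
\[
x_m:=\si^1(h_m)\in\De(I),\qquad y_m:=\si^2(h_m)\in\De(J),
\]
from which $i_m$ and $j_m$ are drawn independently. The stage payoff is $g_m:=g(k_m,i_m,j_m)$, and $k_{m+1}$ has law $q(\cdot\,|\,k_m,i_m,j_m)$. We write $\E^k_{\si^1,\si^2}$ for the expectation when $k_1=k$.

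\paragraph{Discounted games.} For $\la\in(0,1)$ and $M\in\{1,2,\dots\}\cup\{\infty\}$, put
\[
G_\la(k,\si^1,\si^2;M):=\E^k_{\si^1,\si^2}\Bigl[\sum\nolimits_{m=1}^M\la(1-\la)^{m-1}g_m\Bigr].
\]
In the game $\Ga_\la(k)$, Player 1 maximizes $G_\la(k,\si^1,\si^2;\infty)$ and Player 2 minimizes it.

\paragraph{Shapley's equation.} By \cite{shapley} (see also \cite[Proposition 1.3]{renault}), $\Ga_\la(k)$ has a value $v_\la(k)$, and the \emph{local game}, that is, the $I\times J$ matrix
\begin{equation}\label{eq:A}
A^k_\la(i,j):=\la g(k,i,j)+(1-\la)\sum_{\ell\in K}q(\ell\,|\,k,i,j)\,v_\la(\ell)-v_\la(k),
\end{equation}
has value $0$. Clearly $\|v_\la\|\le\|g\|$. A strategy is \emph{optimal} in $\Ga_\la(k)$ if it guarantees $v_\la(k)$ against every strategy of the opponent.

\subsubsection{The Puiseux expansion of the value}

The theorem of Bewley and Kohlberg \cite{BK} (see also \cite[Theorem 1.5]{renault}) provides $\bar\la\in(0,1)$, an integer $N\ge1$ and vectors $c_n\in\R^K$ such that
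\begin{equation}\label{eq:BK}
v_\la=\sum\nolimits_{n\ge0}c_n\la^{n/N}\qquad\forall\la\in(0,\bar\la).
\end{equation}
The limit value is $v^*:=c_0$. A dot will denote differentiation with respect to the discount rate. A power series can be differentiated term by term, so as $\la\to0$,
\begin{equation}\label{eq:small}
\|v_\la-v^*\|=O(\la^{1/N})\qquad\text{and}\qquad \la\|\dot v_\la\|=O(\la^{1/N}).
\end{equation}
Shapley's equation and \eqref{eq:BK} are the only results on stochastic games that we use without proof.

\subsubsection{The game on $[0,1]$}

The first $M$ stages have total weight $\eta(\la,M):=1-(1-\la)^M$. For $t\in[0,1]$, let $\varphi(\la,t)$ be the least $M\ge1$ with $\eta(\la,M)\ge t$; in particular $\varphi(\la,1)=\infty$. No stage weighs more than $\la$, hence
\begin{equation}\label{eq:clock}
0\le\eta(\la,\varphi(\la,t))-t\le\la .
\end{equation}
The payoff cumulated up to time $t$ is $\ga_\la(k,\si^1,\si^2;t):=G_\la(k,\si^1,\si^2;\varphi(\la,t))$.

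\subsection{Main results}

The following is the main theorem of \cite{COZ}.

\begin{thm}[Strong constant payoff property]\label{thm:main}
Fix a finite stochastic game and $\ep>0$. There is $\la_0\in(0,1)$ such that
\[
\bigl|\ga_\la(k,\si^1,\si^2;t)-tv^*(k)\bigr|\le\ep
\]
whenever $\la\in(0,\la_0)$, $t\in[0,1]$, $k\in K$, and $\si^1,\si^2$ are optimal in $\Ga_\la(k)$.
\end{thm}

We deduce it from a quantitative statement.

\begin{thm}[Error bound]\label{thm:bound}
Fix a finite stochastic game. There is $\la_1\in(0,\bar\la)$ such that
\begin{equation}\label{eq:bound}
\bigl|G_\la(k,\si^1,\si^2;M)-\eta(\la,M)\,v_\la(k)\bigr|\le2\la\|\dot v_\la\|
\end{equation}
whenever $\la\in(0,\la_1)$, $1\le M\le\infty$, $k\in K$, and $\si^1,\si^2$ are optimal in $\Ga_\la(k)$.
\end{thm}

In both theorems the strategies may depend on the whole history, and no regularity in $\la$ is required of them.

\section{Differentiating the local games}\label{sec:local}

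\begin{proposition}\label{prop:local}
There is $\la_1\in(0,\bar\la)$ such that, for all $\la\in(0,\la_1)$, all $k\in K$ and all pairs $(x,y)$ of optimal mixed actions in $A^k_\la$,
\[
x^\T A^k_\la\,y=0\qquad\text{and}\qquad x^\T\dot A^k_\la\,y=0 .
\]
\end{proposition}

The proof rests on the following lemma, which is the usual computation of the tangent space to the matrices of a given rank (see \cite[Lecture 14]{harris}).

\begin{lem}\label{lem:rank}
Let $\mu\mapsto B_\mu$ be a differentiable family of real matrices, of constant rank on an open interval containing $\la$. If $x^\T B_\la=0$ and $B_\la y=0$, then $x^\T\dot B_\la\,y=0$.
\end{lem}

\begin{proof}
Let $r$ be the rank, and choose matrices $U,V$ with $UB_\la V=\mathrm{Id}_r$. The square matrix
\[
D_\mu:=\begin{pmatrix}U\\ x^\T\end{pmatrix}B_\mu\begin{pmatrix}V&y\end{pmatrix}
\]
has size $r+1$ and rank at most $r$, so $\det D_\mu=0$ on the whole interval. Now $D_\la=\mathrm{diag}(1,\dots,1,0)$. Its last diagonal cofactor is $1$ and its other cofactors vanish. The derivative of $\det D_\mu$ at $\la$ is therefore the last diagonal entry of $\dot D_\la$, namely $x^\T\dot B_\la\,y$. (When $r=0$, read $D_\mu=x^\T B_\mu y$.)
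\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
By \eqref{eq:A} and \eqref{eq:BK}, each minor of each $A^k_\la$ is a convergent power series in $\la^{1/N}$. It is thus either identically zero, or nonzero for all small $\la>0$. There are finitely many minors, so we can choose $\la_1\in(0,\bar\la)$ such that every submatrix of every $A^k_\la$ has constant rank on $(0,\la_1)$.

Let $\la\in(0,\la_1)$ and let $x,y$ be optimal in $A^k_\la$. As the value is $0$, we have $x^\T A^k_\la\ge0$ and $A^k_\la y\le0$ coordinatewise. Hence $x^\T A^k_\la y=0$, the vector $x^\T A^k_\la$ vanishes on the support of $y$, and $A^k_\la y$ vanishes on the support of $x$. Keep these two supports fixed, and let $B_\mu$ be the submatrix of $A^k_\mu$ that they index. Lemma \ref{lem:rank}, applied to $B_\mu$ and to the restrictions of $x$ and $y$ to their supports, gives $x^\T\dot A^k_\la\,y=0$.
\end{proof}

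\section{Strong constant payoff property}\label{sec:strong}

\subsection{Optimal strategies are locally optimal}

Under any strategies, $x_m^\T A^{k_m}_\la y_m$ is the conditional expectation of $\la g_m+(1-\la)v_\la(k_{m+1})-v_\la(k_m)$ given $h_m$. Multiplying by $(1-\la)^{m-1}$ and summing, we get for every finite $M$
\begin{equation}\label{eq:sum}
G_\la(k,\si^1,\si^2;M)+(1-\la)^M\,\E^k_{\si^1,\si^2}[v_\la(k_{M+1})]-v_\la(k)
=\sum_{m=1}^M(1-\la)^{m-1}\,\E^k_{\si^1,\si^2}\bigl[x_m^\T A^{k_m}_\la y_m\bigr].
\end{equation}
This yields the following classical fact (compare \cite[Lemma 4.1]{COZ}).

\begin{lem}\label{lem:opt}
If $\si^1$ and $\si^2$ are optimal in $\Ga_\la(k)$, then almost surely under $(k,\si^1,\si^2)$, the mixed actions $x_m$ and $y_m$ are optimal in $A^{k_m}_\la$ for all $m\ge1$.
\end{lem}

\begin{proof}
Otherwise, let $n$ be the first stage at which this fails with positive probability. By symmetry, suppose that it fails for $x_n$. Let $\tau^2$ follow $\si^2$ before stage $n$, and play at each stage $m\ge n$ a best reply to $x_m=\si^1(h_m)$ in $A^{k_m}_\la$. This does not change the law of $h_n$. In the right-hand side of \eqref{eq:sum} for $(\si^1,\tau^2)$, the terms with $m<n$ are zero, the term $m=n$ is negative, and the later terms are nonpositive. Letting $M\to\infty$ gives $G_\la(k,\si^1,\tau^2;\infty)<v_\la(k)$, which contradicts the optimality of $\si^1$.
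\end{proof}

\subsection{Proof of Theorems \ref{thm:bound} and \ref{thm:main}}

Take $\la_1$ from Proposition \ref{prop:local}. Fix $\la\in(0,\la_1)$, $k\in K$ and optimal strategies $\si^1,\si^2$ in $\Ga_\la(k)$, and set
\[
u_m:=\E^k_{\si^1,\si^2}[v_\la(k_m)],\qquad w_m:=\E^k_{\si^1,\si^2}[\la\dot v_\la(k_m)].
\]
Note that $u_1=v_\la(k)$ and $|w_m|\le\la\|\dot v_\la\|$.

\paragraph{Step 1:} \emph{A telescoping identity.}\\
By Lemma \ref{lem:opt} and Proposition \ref{prop:local}, both $x_m^\T A^{k_m}_\la y_m$ and $x_m^\T\dot A^{k_m}_\la y_m$ vanish almost surely. Their expectations, computed from \eqref{eq:A}, give
\begin{align*}
0&=\la\,\E^k_{\si^1,\si^2}[g_m]+(1-\la)u_{m+1}-u_m,\\
0&=\la\,\E^k_{\si^1,\si^2}[g_m]-\la u_{m+1}+(1-\la)w_{m+1}-w_m,
\end{align*}
where the second equation has been multiplied by $\la$. Subtracting, we obtain
\begin{equation}\label{eq:key}
u_m-u_{m+1}=w_m-w_{m+1}+\la w_{m+1}.
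\end{equation}
Summing over $m=1,\dots,M$ yields
\begin{equation}\label{eq:drift}
|u_1-u_{M+1}|\le(2+\la M)\,\la\|\dot v_\la\| .
\end{equation}

\paragraph{Step 2:} \emph{The error bound.}\\
The right-hand side of \eqref{eq:sum} is zero for $(\si^1,\si^2)$, so for finite $M$
\begin{equation}\label{eq:gap}
G_\la(k,\si^1,\si^2;M)-\eta(\la,M)\,v_\la(k)=(1-\la)^M(u_1-u_{M+1}).
\end{equation}
Since $(1-\la)^M(2+\la M)\le2e^{-\la M}(1+\la M)\le2$, the bound \eqref{eq:bound} follows from \eqref{eq:drift}. The case $M=\infty$ follows by letting $M\to\infty$. This proves Theorem \ref{thm:bound}.

\paragraph{Step 3:} \emph{Conclusion.}\\
For $t\in[0,1]$, apply \eqref{eq:bound} with $M=\varphi(\la,t)$ and use \eqref{eq:clock}:
\[
\bigl|\ga_\la(k,\si^1,\si^2;t)-tv^*(k)\bigr|\le2\la\|\dot v_\la\|+\la\|g\|+\|v_\la-v^*\| .
\]
The right-hand side does not depend on $t$, $k$, $\si^1$ or $\si^2$, and it is $O(\la^{1/N})$ by \eqref{eq:small}. This proves Theorem \ref{thm:main}. \hfill$\square$

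\section{Examples and a remark}\label{sec:examples}

\subsection{The order of the error bound is attained}

Consider the classical absorbing game (see \cite[Example 1]{renault})
\[
\begin{pmatrix}0&1^*\\ 1^*&0^*\end{pmatrix},
\]
in which a starred entry is paid at the current stage and forever after. Let $k$ be the non-absorbing state and write $s=\sqrt\la$. Then
\[
v_\la(k)=\frac1{1+s},\qquad A^k_\la=\frac1{1+s}\begin{pmatrix}-s^2&s\\ s&-1\end{pmatrix},
\]
and each player's only optimal mixed action is $(1,s)^\T/(1+s)$. Under optimal play the state remains $k$ with probability $(1+s)^{-2}$ at each stage. When it leaves $k$, it goes to $1^*$ with probability $2/(2+s)$. Hence
\[
u_{M+1}-u_1=\bigl(1-(1+s)^{-2M}\bigr)\,\frac{s}{(1+s)(2+s)} .
\]
For fixed $t\in(0,1)$ and $M=\varphi(\la,t)$, formula \eqref{eq:gap} shows that the left-hand side of \eqref{eq:bound} is equivalent to $(1-t)\sqrt\la/2$ as $\la\to0$. The right-hand side is equivalent to $\sqrt\la$.

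\subsection{The bound can fail where a rank drops}

The restriction on $\la$ in Theorem \ref{thm:bound} is needed even when $v_\la$ does not depend on $\la$. Let each player have two actions in an initial state $k$. If the actions match, Player 1 receives $1$ at the first stage and $-1$ forever after. Otherwise he receives $-1$ at the first stage and $1$ forever after. Then $v_\la(k)=0$ and $\dot v_\la=0$ for all $\la$, and
\[
A^k_\la=(2\la-1)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
At $\la=1/2$ this matrix vanishes and every strategy is optimal. Matching pure actions then give $G_\la(k,\si^1,\si^2;1)=1/2$, in violation of \eqref{eq:bound}.

\subsection{A remark on the derivative of the value}

Multiplying \eqref{eq:key} by $(1-\la)^{m-1}$ and summing over $m\ge1$ gives, for $\la\in(0,\la_1)$ and any optimal $\si^1,\si^2$,
\[
\la(1-\la)\,\dot v_\la(k)=v_\la(k)-\E^k_{\si^1,\si^2}\Bigl[\sum\nolimits_{m\ge1}\la(1-\la)^{m-1}v_\la(k_m)\Bigr].
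\]
For optimal Puiseux strategy profiles, this is the formula in \cite[Section 3]{COZ}. It controls one discounted average of the sequence $(u_m)$, and much of the work in \cite{COZ} goes into recovering the individual terms from it. The stage-by-stage identity \eqref{eq:key} controls these terms directly.

\end{document}
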